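\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{asINN}{Assumption INN}
\newtheorem*{asFR}{Assumption FR}
\newtheorem*{asMI}{Assumption MI}
\newtheorem*{asHL}{Assumption HL}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\setlist[enumerate,1]{label=\upshape(\roman*),leftmargin=3.2em}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\title{A Short Proof of the Limit Theory for Fractional $d=1/2$\\
and Weakly Nonstationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

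\begin{abstract}
We give a short, self-contained proof of the limit theorems of Duffy and
Kasparis (2021, Ann.\ Stat.) for additive and kernel functionals of weakly
nonstationary processes. It covers their general theorems, and the
specialisations to fractional processes with $d=1/2$ and to mildly integrated
arrays. We first approximate each functional in mean, which reduces the
problem to complex exponentials. We then show that, in the leading examples,
the weak dependence that is needed follows from the calculation of the
variance. No hypothesis is added, and several turn out to be redundant: among
them square integrability of the kernel and, in the leading examples, the
conditions on the first few observations.
\end{abstract}

\section{Introduction}

The large-sample behaviour of a regression estimator is governed by averages
of transformations of the regressor. For a stationary regressor these obey
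laws of large numbers (see Wu and Mielniczuk, 2002, for kernel averages). For
a strongly persistent regressor they are analysed through a limiting process
and its local time (Park and Phillips, 1999; Jeganathan, 2004; P\"otscher,
2004; Wang and Phillips, 2009). Neither theory covers a fractional process of
order one half (henceforth, `$I(1/2)$') or a mildly integrated autoregression
(henceforth, `MI'). The variances of these processes diverge, and yet their
standardised paths are not tight.

For MI processes, quadratic averages were treated by Giraitis and Phillips
(2006) and Phillips and Magdalinos (2007), and kernel averages by Duffy
(2020). Duffy and Kasparis (2021; henceforth, `DK') placed both examples in a
class of \emph{weakly nonstationary processes} (WNPs). Their central result is
that, with $\beta_n^2=Var(x_n)$,
\begin{equation}\label{eq:intro}
\frac1n\sum_{t=1}^n f(\beta_n^{-1}x_t)\dto\int f\varrho
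\qquad\text{and}\qquad
\frac{\beta_n}{nh_n}\sum_{t=1}^n K\Big(\frac{x_t-x}{h_n}\Big)
\dto\varrho(0)\int K,
\end{equation}
where $\varrho$ is a probability density whose location may be random. They
prove this under high-level conditions (their Theorems 3.1 and 3.3) and for
$I(1/2)$ and MI processes (their Theorems 3.2 and 3.4), and then apply it to
regression and specification testing. Kasparis (2026) extends the first limit
to heavy-tailed innovations, within the same framework.

The purpose of this paper is to prove all four theorems more simply; the
applications and the heavy-tailed extension are not revisited. DK's argument
uses eight lemmas and a proposition, passes through a further set of seven
conditions on linear processes, and takes its main kernel estimate from
Jeganathan (2004) and Wang and Phillips (2009). Two observations remove much
of this.

The first is that one can prove an approximation in mean. There is a random
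density $\varrho_n$, defined on the same probability space as the data, for
which $n^{-1}\sum_t f(\beta_n^{-1}x_t)-\int f\varrho_n$ tends to zero in
$L^1$. This difference is linear in $f$, so it is enough to treat
$f(z)=e^{\ii uz}$. For such an $f$, the contribution of the pre-sample history
is a factor that comes out of the conditional expectation. This replaces DK's
lemma on conditional weak convergence, with its regular conditional
distributions and stochastic equicontinuity, and their nested approximations
in distribution.

The second is that, in the leading examples, the part of $x_t$ generated
within the sample has asymptotically reached its full variance by time
$\delta n$, for every $\delta>0$. This fact is needed in any case, to identify
$\varrho$. But it also says that within-sample innovations at lags beyond
$\delta n$ can be deleted, which leaves a conditionally $\delta n$-dependent
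sequence. DK's martingale decomposition, and the estimates of sums of absolute
coefficients that it requires, are thus not needed.

The remaining steps are short versions of known devices. Fourier methods for
additive functionals are classical (Borodin and Ibragimov, 1995), as is
approximation by $m$-dependent sequences. The use of a density bound to reach
integrable functions follows Jeganathan (2004), P\"otscher (2004) and DK. Our
second-moment bound for kernels adapts that of Wang and Phillips (2009); by
comparing a compactly supported kernel directly with a uniform density, we
avoid their Gaussian smoothing step. Variances are found from one inequality
for the shift operator, a form of the approximation in Phillips and Solo
(1992); see also Abadir, Distaso, Giraitis and Koul (2014). Densities are
controlled by one use of the arithmetic--geometric mean inequality, with the
exponents that Ball (1986) used in H\"older's inequality; see Bobkov and
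Chistyakov (2014) for related bounds.

Section~\ref{sec:examples} defines the two leading examples, and
Section~\ref{sec:limit} states the theorems, numbered as in DK.
Appendix~\ref{app:high} proves the general theorems, and
Appendices~\ref{app:low} and \ref{app:aux} treat the examples. Beyond
elementary probability and Fourier analysis, we use only three facts about
regular variation and one moment inequality, each stated in
Appendix~\ref{app:low}.

\paragraph{Notation.}
Functions are Borel measurable, and unmarked integrals are Lebesgue integrals
over $\R$. We write $\|f\|_1=\int|f|$ and $\|f\|_\infty=\sup|f|$, while
$\|\cdot\|$ is the $L^2$ norm of a random variable or the $\ell^2$ norm of a
sequence. The $N[0,\sigma^2]$ density is $\varphi_{\sigma^2}$, and
$a_n\sim b_n$ means $a_n/b_n\to1$. The letter $C$ stands for a finite positive
constant, not depending on $n$ or on time indices, that may change from line
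to line.

\section{Two examples of WNPs: $I(1/2)$ and MI processes}\label{sec:examples}

Both examples are arrays of the form
\begin{equation}\label{eq:model}
x_t(n)=\sum_{j=0}^{t-1}\phi_j(n)v_{t-j},\qquad
v_t=\sum_{i=0}^\infty c_i\xi_{t-i},\qquad 1\le t\le n.
\end{equation}
We usually drop the argument $n$. The assumptions of this section are DK's.

\begin{asINN}
The $\xi_t$, $t\in\mathbb Z$, are i.i.d.\ and absolutely continuous, with mean
zero and finite variance. Their characteristic function $\psi$ has
$\int|\psi|^\theta<\infty$ for some $\theta\in\mathbb N$.
\end{asINN}

\subsection{$I(1/2)$ processes}

The two cases below define $I(1/2)$ processes of type I and of type II.

\begin{asFR}
The $\phi_j$ do not depend on $n$. There is a positive, slowly varying $\ell$
for which $L(n):=\int_1^n\ell^2(z)z^{-1}dz$ is finite and tends to infinity,
and one of the following holds:
\begin{enumerate}
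\item[\textup{\textbf{FR1}}] $\phi_j=1$ for all $j$,
$c_i\sim\ell(i)i^{-3/2}$ and $\sum_i c_i=0$;
\item[\textup{\textbf{FR2}}] $\phi_j\sim\ell(j)j^{-1/2}$, $\phi_0\ne0$,
$\sum_i|c_i|<\infty$ and $\sum_i c_i\ne0$.
\end{enumerate}
\end{asFR}

\subsection{MI processes}

Here $x_t=\rho_nx_{t-1}+v_t$ and $x_0=0$, with a root that approaches unity
more slowly than $1-1/n$.

\begin{asMI}
$\phi_j(n)=\rho_n^j$ with $\rho_n=1-\kappa_n^{-1}$, while $\sum_i|c_i|<\infty$
and $\sum_ic_i\ne0$. The sequence $\kappa_n>1$ tends to infinity, is regularly
varying with index in $[0,1)$, and satisfies $\kappa_t\le C\kappa_n$ for
$t\le n$.
\end{asMI}

\section{Limit theorems for functionals of WNPs}\label{sec:limit}

\subsection{Additive functionals}

Let $\{X_t(n)\}_{t=1}^n$ be a random array, $\{\F_t\}$ a filtration and
$\{\beta_n\}$ a positive sequence. Write $Z_t:=\beta_n^{-1}X_t(n)$ and
$\E_s:=\E[\,\cdot\mid\F_s]$, and for a given integer $t_0\ge1$ put
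\[
b_t:=\frac{\beta_n}{\beta_t},\qquad
\tau_n(\eta):=\frac1n\sum_{t=t_0}^{\lfloor\eta n\rfloor}b_t .
\]
In this notation DK's conditions, whose labels we keep, read as follows.

\begin{asHL}[high-level conditions]\leavevmode
\begin{enumerate}
\item[\textup{\textbf{HL0}}] $X_t(n)$ is $\F_t$-measurable, and
$\beta_n\to\infty$.
\item[\textup{\textbf{HL1}}] $Z_t=Z_t^++Z_t^-+R_t$, where $Z_t^-$ is
$\F_0$-measurable and $\max_{t\le n}\mathbf P\{|R_t|>\epsilon\}\to0$ for each
$\epsilon>0$.
\item[\textup{\textbf{HL2}}] There are a bounded continuous density $\Phi$ and
a random variable $X^-$ such that, whenever
$\lfloor\delta n\rfloor\le t_n\le n$ for some $\delta\in(0,1)$:
\begin{enumerate}[label=\upshape(\alph*)]
\item $\E_0g(Z_{t_n}^+)\pto\int g\Phi$ for each bounded continuous $g$;
\item $Z_{t_n}^-\dto X^-$ and $Z_{t_n}^--Z_n^-\pto0$.
\end{enumerate}
\item[\textup{\textbf{HL3}}] For some $t_0$ and all large $n$, each
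$\beta_t^{-1}X_t(n)$ with $t_0\le t\le n$ has a density bounded by $C$.
\item[\textup{\textbf{HL4}}] $n^{-1}\sum_{t=1}^n[g(Z_t)-\E_0g(Z_t)]\pto0$ for
each bounded Lipschitz $g$.
\item[\textup{\textbf{HL5}}] For some $\lambda>0$ and all large $n$, either
\textup{(a)} $\max_{t\le n}\E|Z_t|^\lambda\le C$, or
\textup{(b)} $\max_{t\le n}\E e^{\lambda|Z_t|}\le C$.
\item[\textup{\textbf{HL6}}] $\sup_n\tau_n(1)<\infty$, with $t_0$ from
\textup{\textbf{HL3}}.
\end{enumerate}
\end{asHL}

The random density in \eqref{eq:intro} is $\varrho(z):=\Phi(z-X^-)$.

\begin{thm}\label{thm:add}
Let \textup{\textbf{HL0--4}} and \textup{\textbf{HL6}} hold, and let $f$ be
locally integrable. Assume either that $f$ is bounded, or that both of the
following hold:
\begin{enumerate}
\item $n^{-1}\sum_{t<t_0}f(Z_t)\pto0$;
\item for some $\lambda'\in(0,\lambda)$, as $|z|\to\infty$, either
$f(z)=O(|z|^{\lambda'})$ and \textup{\textbf{HL5(a)}} holds, or
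$f(z)=O(e^{\lambda'|z|})$ and \textup{\textbf{HL5(b)}} holds.
\end{enumerate}
Then $\int|f|\varrho<\infty$ a.s., and
\begin{equation}\label{eq:add}
\frac1n\sum_{t=1}^nf(\beta_n^{-1}X_t(n))\dto\int f\varrho
=\int f(z+X^-)\Phi(z)\,dz .
\end{equation}
\end{thm}

For the processes of Section~\ref{sec:examples} we always take
$X_t(n)=x_t(n)$, $\beta_n^2=Var(x_n(n))$ and
\begin{equation}\label{eq:rho}
\varrho(z)=\begin{cases}
\varphi_{1/2}(z-X^-),\ \text{with $X^-$ distributed as }N[0,1/2],
&\text{under \textbf{FR1}},\\
\varphi_1(z)&\text{under \textbf{FR2} or \textbf{MI}}.
\end{cases}
\end{equation}

\begin{thm}\label{thm:addLL}
Let \textup{\textbf{INN}} and one of \textup{\textbf{FR}} and
\textup{\textbf{MI}} hold, and let $f$ be locally integrable. Assume that for
some $\lambda'>0$, as $|z|\to\infty$, either
\begin{enumerate}
\item $f(z)=O(|z|^{\lambda'})$, and $\E|\xi_1|^{\max(2,\lambda)}<\infty$ for
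some $\lambda>\lambda'$; or
\item $f(z)=O(e^{\lambda'|z|})$, and $\E e^{v\xi_1}<\infty$ for all $v$ near
zero.
\end{enumerate}
Then \eqref{eq:add} holds with $\varrho$ as in \eqref{eq:rho}.
\end{thm}

\begin{rem}
\textbf{(a)} The finiteness of $\int|f|\varrho$ is a hypothesis of DK's
Theorem 3.1 (their condition (i)). Here it is part of the conclusion.

\textbf{(b)} DK's Theorem 3.2 also assumes that the initial terms of the sum
are negligible, or that $\theta=1$. By Lemma~\ref{lem:initial}, neither
assumption is needed.
\end{rem}

\subsection{Kernel functionals}

For $\eta\in(0,1/2)$, let $\Omega_n(\eta)$ be the set of integer pairs $(s,t)$
with $\lfloor\eta n\rfloor\le s\le\lfloor(1-\eta)n\rfloor$ and
$s+\lfloor\eta n\rfloor\le t\le n$. Set $X_0(n):=0$. Bounds on conditional
densities are understood to be uniform over sample points, so that $C$ and
$\omega_n(\eta)$ below are nonrandom.

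\begin{asHL}[continued]\leavevmode
\begin{enumerate}
\item[\textup{\textbf{HL7}}] For some $t_0$ and all large $n$, whenever
$s\ge0$ and $s+t_0\le t\le n$, the variable
$\beta_{t-s}^{-1}[X_t(n)-X_s(n)]$ has an $\F_s$-conditional density
$\D_{t,s,n}\le C$.
\item[\textup{\textbf{HL8}}]
$\lim_{\eta\downarrow0}\limsup_n\omega_n(\eta)=0$, where
\[
\omega_n(\eta):=\sup_{(s,t)\in\Omega_n(\eta)}\ \sup_{|y|\le\eta}
|\D_{t,s,n}(y)-\D_{t,s,n}(0)|.
\]
\item[\textup{\textbf{HL9}}] With $t_0$ from \textup{\textbf{HL7}},
$\lim_{\eta\downarrow0}\limsup_n\tau_n(\eta)=0$ and $\sup_n\tau_n(1)<\infty$.
For each $\eta$, $\limsup_n\max_{(s,t)\in\Omega_n(\eta)}b_{t-s}<\infty$.
\end{enumerate}
\end{asHL}

In the next two theorems $x\in\R$ is fixed, $K$ is integrable, and the
bandwidths $h_n>0$ satisfy
\begin{equation}\label{eq:band}
\frac{h_n}{\beta_n}+\frac{\beta_n}{nh_n}\to0 .
\end{equation}

\begin{thm}\label{thm:ker}
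Let \textup{\textbf{HL0--2}}, \textup{\textbf{HL4}} and
\textup{\textbf{HL7--9}} hold, and assume that the terms with $t<t_0$
contribute $o_p(1)$ to the left side of \eqref{eq:ker}. Then
\begin{equation}\label{eq:ker}
\frac{\beta_n}{nh_n}\sum_{t=1}^nK\Big(\frac{X_t(n)-x}{h_n}\Big)
\dto\varrho(0)\int K .
\end{equation}
\end{thm}

\begin{thm}\label{thm:kerLL}
Let \textup{\textbf{INN}} and one of \textup{\textbf{FR}} and
\textup{\textbf{MI}} hold. Then \eqref{eq:ker} holds with $\varrho$ as in
\eqref{eq:rho}.
\end{thm}

\begin{rem}
\textbf{(a)} DK's conditions imply those above. Our \textbf{HL8} is the case
$q_0=q_1=1$ of theirs, and our \textbf{HL9} follows from parts (b)--(d) of
theirs.

\textbf{(b)} DK also require $\int K^2<\infty$ in both theorems, and assume in
their Theorem 3.4 that the initial terms are negligible.
\end{rem}

\appendix
\numberwithin{equation}{section}

\section{Proofs for general arrays}\label{app:high}

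\subsection{An approximation in mean}

Define
\[
S_n(f):=\frac1n\sum_{t=t_0}^nf(Z_t),\qquad
\varrho_n(z):=\Phi(z-Z_n^-),\qquad
\Delta_n(f):=S_n(f)-\int f\varrho_n .
\]
Under \textbf{HL3}, the density of $Z_t$ is at most $Cb_t$ for $t\ge t_0$.
With \textbf{HL6} this gives, for large $n$,
\begin{equation}\label{eq:L1}
\E|f(Z_t)|\le Cb_t\|f\|_1,\qquad \E|S_n(f)|\le C\|f\|_1 .
\end{equation}

\begin{lem}\label{lem:mean}
Let \textup{\textbf{HL0--4}} and \textup{\textbf{HL6}} hold, and let $f$ be
integrable. Then $\E|\Delta_n(f)|\to0$, and for each Lipschitz $G$,
\begin{equation}\label{eq:G}
\E G(S_n(f))\to\E G\Big(\int f\varrho\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $e_u(z):=e^{\ii uz}$. Fix $r\in(0,1)$ and take $t=\lceil rn\rceil$. By
\textbf{HL1} and \textbf{HL2(b)}, $Z_t=Z_t^++Z_n^-+o_p(1)$. Since $Z_n^-$ is
$\F_0$-measurable, \textbf{HL2(a)} gives
\[
\E_0e_u(Z_t)=e^{\ii uZ_n^-}\,\E_0e_u(Z_t^+)+o_p(1)=\int e_u\varrho_n+o_p(1).
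\]
These remainders and that in \textbf{HL4} are bounded, so they vanish in mean.
Writing the average over $t$ as an integral over $r$, we obtain by bounded
convergence
\[
\E|\Delta_n(e_u)|\le
\int_0^1\E\Big|\E_0e_u(Z_{\lceil rn\rceil})-\int e_u\varrho_n\Big|\,dr+o(1)
\to0 .
\]
A smooth, compactly supported $g$ has the form $\int\hat g(u)e_u\,du$ with
$\hat g$ integrable. As $|\Delta_n(e_u)|\le2$,
\[
\E|\Delta_n(g)|\le\int|\hat g(u)|\,\E|\Delta_n(e_u)|\,du\to0 .
\]
Such $g$ are dense in $L^1$, and $\E|\Delta_n(f-g)|\le C\|f-g\|_1$ by
\eqref{eq:L1} and the boundedness of $\Phi$. Hence $\E|\Delta_n(f)|\to0$.
Finally, $\int f\varrho_n$ is a bounded continuous function of $Z_n^-$, and
$Z_n^-\dto X^-$. This yields \eqref{eq:G}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:add} and \ref{thm:ker}}

\begin{proof}[Proof of Theorem \ref{thm:add}]
The terms with $t<t_0$ are negligible, so we may consider $S_n(f)$. Put
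\[
T_j:=\limsup_n\E S_n\big(|f|\ind_{\{|z|>j\}}\big).
\]
Then $T_j\to0$ as $j\to\infty$. For bounded $f$ this holds because
\eqref{eq:G}, with $G(y)=y$, gives
\[
\E S_n(\ind_{\{|z|>j\}})\le1-\E S_n(\ind_{\{|z|\le j\}})
\to\E\int_{|z|>j}\varrho .
\]
Otherwise it holds because $T_j\le C\sup_{|z|>j}|f(z)|/W(z)$ by \textbf{HL5},
where $W(z)$ is $|z|^\lambda$ or $e^{\lambda|z|}$.

Apply \eqref{eq:G} to $|f|\ind_{\{j<|z|\le k\}}$, again with $G(y)=y$, and let
$k\to\infty$. This shows that $\E\int_{|z|>j}|f|\varrho\le T_j$, and in
particular that $\int|f|\varrho<\infty$ a.s. Now let $G$ be bounded and
$1$-Lipschitz. Applying \eqref{eq:G} to $f\ind_{\{|z|\le j\}}$ gives
\[
\limsup_n\Big|\E G(S_n(f))-\E G\Big(\int f\varrho\Big)\Big|\le2T_j ,
\]
and \eqref{eq:add} follows on letting $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ker}]
\textbf{HL7} with $s=0$ implies \textbf{HL3}, and \textbf{HL9} contains
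\textbf{HL6}. Thus \eqref{eq:L1} and Lemma~\ref{lem:mean} are available. Let
\begin{equation}\label{eq:kn}
k_n(z):=\frac{\beta_n}{h_n}K\Big(\frac{\beta_nz-x}{h_n}\Big),
\qquad\text{so that}\quad\int k_n=\int K,\quad\|k_n\|_1=\|K\|_1 .
\end{equation}
The left side of \eqref{eq:ker} is $S_n(k_n)+o_p(1)$, and
$\varrho_n(0)\dto\varrho(0)$. It therefore suffices to prove that
\[
J_n:=\E\Big|S_n(k_n)-\varrho_n(0)\int K\Big|\to0 .
\]
As a function of $K$, $J_n$ is a seminorm bounded by $C\|K\|_1$. So we may
assume that $K$ is bounded and has compact support.

Fix $\eta\in(0,1/2)$. By \textbf{HL9} there is an $\varepsilon\in(0,\eta)$
such that $2\varepsilon b_{t-s}\le\eta$ on $\Omega_n(\eta)$ for all large $n$.
Set $g:=(2\varepsilon)^{-1}\ind_{[-\varepsilon,\varepsilon]}\int K$ and
$w:=k_n-g$. By \eqref{eq:band} and $\beta_n\to\infty$, the function $w$
vanishes outside $[-\varepsilon,\varepsilon]$ for large $n$, and
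\[
\int w=0,\qquad\|w\|_1\le2\|K\|_1,\qquad\|w\|_\infty=o(n).
\]
Let $t_0\le s\le t\le n$ and $m:=t-s$. If $m\ge t_0$, then
\[
\E_sw(Z_t)=b_m\int w(z)\,\D_{t,s,n}\big(b_m(z-Z_s)\big)\,dz .
\]
If $s$ and $m$ both exceed $\eta n$, then $(s,t)\in\Omega_n(\eta)$, and the
argument of $\D_{t,s,n}$ lies in $[-\eta,\eta]$ whenever $w(z)w(Z_s)\ne0$.
Since $\int w=0$, we may subtract $\D_{t,s,n}(0)$ from the density. Combining
this with \eqref{eq:L1}, we find that for large $n$
\[
\big|\E[w(Z_s)w(Z_t)]\big|\le Cb_s\times
\begin{cases}
\|w\|_\infty&\text{if }m<t_0,\\
b_m&\text{if }m\ge t_0\text{ and }\min(s,m)\le\eta n,\\
b_m\,\omega_n(\eta)&\text{if }\min(s,m)>\eta n,
\end{cases}
\]
where $C$ does not depend on $\eta$. Summing over $s$ and $m$, and using
$\tau_n(1)\le C$,
\[
\E S_n(w)^2\le C\big[n^{-1}\|w\|_\infty+\tau_n(\eta)+\omega_n(\eta)\big].
\]
Now $S_n(k_n)=S_n(w)+\Delta_n(g)+\int g\varrho_n$, and
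$\int g\varrho_n-\varrho_n(0)\int K$ is a bounded continuous function of
$Z_n^-$. By Lemma~\ref{lem:mean}, therefore,
\[
\limsup_nJ_n\le C\limsup_n[\tau_n(\eta)+\omega_n(\eta)]^{1/2}
+\E\Big|\int g\varrho-\varrho(0)\int K\Big| .
\]
Let $\eta\downarrow0$. The first term vanishes by \textbf{HL8--9}, and the
second because $\Phi$ is bounded and continuous.
\end{proof}

\section{Proofs for $I(1/2)$ and MI processes}\label{app:low}

From now on \textbf{INN} and one of \textbf{FR} and \textbf{MI} hold. After
rescaling the $c_i$ (and $\ell$, under \textbf{FR1}), we may assume that
$\E\xi_1^2=1$.

\subsection{Preliminaries and lemmas}

We use the following results from Bingham, Goldie and Teugels (1987), in which
$U>0$ is regularly varying with index $\varsigma$.
\begin{enumerate}
\item[(R1)] $U(rz)/U(z)\to r^\varsigma$ as $z\to\infty$, uniformly for $r$ in
compact subsets of $(0,\infty)$ (Theorem 1.5.2).
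\item[(R2)] $\sum_{j\le n}U(j)\sim nU(n)/(1+\varsigma)$ if $\varsigma>-1$, and
$\sum_{j>n}U(j)\sim nU(n)/|1+\varsigma|$ if $\varsigma<-1$
(Propositions 1.5.8 and 1.5.10).
\item[(R3)] Under \textbf{FR}, $L$ is slowly varying and $\ell^2(n)=o(L(n))$
(Proposition 1.5.9a).
\end{enumerate}
By (R1), $U(j)\sim\int_j^{j+1}U$. This justifies writing (R2) for sums, and
also shows that $\sum_{j\le n}\ell^2(j)/j\sim L(n)$.

Let $\phi^{[t]}:=(\phi_0,\dots,\phi_{t-1},0,0,\dots)$. By \eqref{eq:model},
the coefficients of $x_t$ on $\xi_t,\xi_{t-1},\dots$ form the convolution
$c*\phi^{[t]}$. Its first $t$ entries are $a_k:=\sum_{j\le k}\phi_jc_{k-j}$,
which do not depend on $t$. With $\F_t:=\sigma(\xi_s:s\le t)$, put
\[
x_t^+:=\sum_{k=0}^{t-1}a_k\xi_{t-k},\qquad x_t^-:=x_t-x_t^+,\qquad
Z_t^\pm:=\beta_n^{-1}x_t^\pm .
\]
Then $x_t^+$ is independent of $\F_0$, and $x_t^-$ is $\F_0$-measurable. Every
coefficient of $x_t$ is bounded in modulus by
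$A:=\sup_{j,n}|\phi_j(n)|\sum_i|c_i|<\infty$. If $c_q$ is the first nonzero
$c_i$, then the coefficient on $\xi_{t-q}$ is $\phi_0c_q\ne0$, whatever the
values of $t$ and $n$. In particular $\beta_n>0$.

The next three lemmas are proved in Appendix~\ref{app:aux}. Let
$\sigma_+^2:=1/2$ under \textbf{FR1}, and $\sigma_+^2:=1$ otherwise.

\begin{lem}[variances]\label{lem:var}\leavevmode
\begin{enumerate}
\item $\beta_n\to\infty$, and $\beta_n$ is regularly varying with index
$\alpha\in[0,1/2)$.
\item $\|x_t(n)\|\le C\beta_n$ for $1\le t\le n$. For some $t_0$,
$\beta_t\le C\|x_t^+(n)\|$ for $t_0\le t\le n$.
\item If $t_n\le n$ and $\liminf t_n/n>0$, then $\|Z_{t_n}^+\|\to\sigma_+$ and
$\|Z_{t_n}^--Z_n^-\|\to0$.
\end{enumerate}
\end{lem}

\begin{lem}[densities]\label{lem:dens}
Let $\sum_{k=1}^m\nu_k^2=1$ and $\nu_*:=\max_k|\nu_k|\le\theta^{-1/2}$. Then
$\sum_k\nu_k\xi_k$ has a density $p$ such that
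\[
p(y)\le C,\qquad|p(y)-p(z)|\le C(|y-z|+\nu_*)\qquad(y,z\in\R),
\]
where $C$ depends only on $\theta$ and the law of $\xi_1$.
\end{lem}

\begin{lem}[initial terms]\label{lem:initial}
If $t$ is fixed and $\sup_n\|f_n\|_1<\infty$, then $n^{-1}f_n(Z_t)\pto0$.
\end{lem}

\subsection{Proofs of Theorems \ref{thm:addLL} and \ref{thm:kerLL}}

We check the hypotheses of Theorems \ref{thm:add} and \ref{thm:ker} together.
\textbf{HL0--1} hold with $R_t=0$.

\medskip
\textbf{HL2.} By Lemma~\ref{lem:var}(iii) and $\|Z_n^+\|^2+\|Z_n^-\|^2=1$, the
variances of $Z_{t_n}^+$ and $Z_{t_n}^-$ tend to $\sigma_+^2$ and
$1-\sigma_+^2$. Each variable is a weighted sum of the $\xi_s$, with weights
at most $A/\beta_n\to0$ in modulus. Since $\log\psi(v)\sim-v^2/2$ as $v\to0$,
their characteristic functions converge to those of the corresponding centred
normal laws. Moreover $Z_{t_n}^+$ is independent of $\F_0$, and
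$\|Z_{t_n}^--Z_n^-\|\to0$. So \textbf{HL2} holds, with $\varrho$ as in
\eqref{eq:rho}.

\medskip
\textbf{HL4.} Fix $\delta\in(0,1)$, let $m:=\lceil\delta n\rceil$, and set
\[
\tilde Z_t:=Z_t^-+\beta_n^{-1}\sum_{k<\min(t,m)}a_k\xi_{t-k}.
\]
By Lemma~\ref{lem:var}(iii),
$\max_t\|Z_t-\tilde Z_t\|^2\le\|Z_n^+\|^2-\|Z_m^+\|^2\to0$. Given $\F_0$, the
variables $\tilde Z_s$ and $\tilde Z_t$ are independent when $|t-s|\ge m$. For
bounded Lipschitz $g$, the average of $g(\tilde Z_t)-\E_0g(\tilde Z_t)$ thus
has second moment at most $2m\|g\|_\infty^2/n$. Hence
\[
\limsup_n\E\Big|\frac1n\sum_{t=1}^n[g(Z_t)-\E_0g(Z_t)]\Big|
\le\sqrt{2\delta}\,\|g\|_\infty ,
\]
and $\delta$ is arbitrary.

\medskip
\textbf{HL3, HL7 and HL8.} Let $m:=t-s$. The difference $x_t-x_s$ is the sum
of an $\F_s$-measurable variable and $\sum_{k<m}a_k\xi_{t-k}$, which is
independent of $\F_s$. By Lemma~\ref{lem:var}(ii), the normalised weights
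$a_k/\|x_m^+\|$ are at most $C/\beta_m$ in modulus for $m\ge t_0$. Enlarge
$t_0$ so that Lemma~\ref{lem:dens} applies to them. Then
$\D_{t,s,n}(y)=r\,p(ry-\zeta)$, where $r:=\beta_m/\|x_m^+\|\le C$ and $\zeta$
is $\F_s$-measurable. It follows that
\[
\D_{t,s,n}\le C,\qquad|\D_{t,s,n}(y)-\D_{t,s,n}(0)|\le C(|y|+\beta_m^{-1}).
\]
This gives \textbf{HL7}, and hence \textbf{HL3}. Since
$m\ge\lfloor\eta n\rfloor$ on $\Omega_n(\eta)$, it also gives
$\limsup_n\omega_n(\eta)\le C\eta$.

\medskip
\textbf{HL6 and HL9.} By Lemma~\ref{lem:var}(i), (R1) and (R2), for
$\eta\in(0,1]$,
\[
\tau_n(\eta)\to\frac{\eta^{1-\alpha}}{1-\alpha},\qquad
\max_{\lfloor\eta n\rfloor\le m\le n}b_m\to\eta^{-\alpha}.
\]

\medskip
\textbf{HL5} (needed only for Theorem~\ref{thm:addLL}). In case (i) we may
take $\lambda\ge2$. Whittle's (1960, Theorem 2) inequality states that
$\E|\sum_k\nu_k\xi_k|^\lambda\le
C_\lambda\E|\xi_1|^\lambda(\sum_k\nu_k^2)^{\lambda/2}$ for real $\nu_k$. So
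$\E|Z_t|^\lambda\le C\|Z_t\|^\lambda$. In case (ii), fix any
$\lambda>\lambda'$. Taylor's theorem gives $\E e^{v\xi_1}\le e^{Cv^2}$ for
small $|v|$. Once $\lambda A/\beta_n$ is small, independence yields
$\E e^{\lambda|Z_t|}\le2\exp(C\lambda^2\|Z_t\|^2)$. Both bounds pass from
finite to infinite sums by Fatou's lemma, and $\|Z_t\|\le C$ by
Lemma~\ref{lem:var}(ii).

\medskip
\textbf{Initial terms.} For Theorem~\ref{thm:kerLL}, apply
Lemma~\ref{lem:initial} to the functions $k_n$ of \eqref{eq:kn}. For
Theorem~\ref{thm:addLL}, apply it to $f\ind_{[-1,1]}$; this suffices because
$\|Z_t\|\le A\sqrt t/\beta_n\to0$ for fixed $t$. \qed

\section{Proofs of the lemmas in Appendix \ref{app:low}}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:var}]
\textbf{FR2 and MI.} Let $B$ be the right shift on sequences. We claim that
\begin{equation}\label{eq:shift}
\|B\phi^{[t]}-\phi^{[t]}\|=o(\|\phi^{[t]}\|)
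\quad\text{as $t\to\infty$, uniformly in $n\ge t$.}
\end{equation}
Under \textbf{FR2}, this holds because $\|\phi^{[t]}\|^2\sim L(t)\to\infty$,
the $\phi_j$ are bounded, and $\phi_j-\phi_{j-1}=o(\phi_j)$. Under
\textbf{MI}, the left side is at most $2$ by monotonicity, while
\begin{equation}\label{eq:MI}
\|\phi^{[t]}\|^2=\frac{1-\rho_n^{2t}}{1-\rho_n^2}
\ge\frac{\kappa_n}{2}\big(1-e^{-2t/\kappa_n}\big)
\ge\frac{\min(t,\kappa_n)}{3}\ge\frac{\kappa_t}{C}\to\infty .
\end{equation}
Let $\bar c:=\sum_ic_i$. Since $c*\phi^{[t]}=\sum_ic_iB^i\phi^{[t]}$,
\eqref{eq:shift} and dominated convergence give
\[
\|c*\phi^{[t]}-\bar c\,\phi^{[t]}\|
\le\sum_i|c_i|\min\big\{2\|\phi^{[t]}\|,\ i\|B\phi^{[t]}-\phi^{[t]}\|\big\}
=o(\|\phi^{[t]}\|).
\]
Considering the first $t$ coordinates and the remaining ones separately, we
obtain
\begin{equation}\label{eq:pm}
\|x_t^+\|\sim|\bar c|\,\|\phi^{[t]}\|,\qquad\|x_t^-\|=o(\|\phi^{[t]}\|),
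\end{equation}
still uniformly in $n\ge t$. For $t_n$ as in (iii), $\|\phi^{[t_n]}\|^2$ is
asymptotic to $L(n)$ under \textbf{FR2}. Under \textbf{MI} it is asymptotic to
$\kappa_n/2$, because $\kappa_n=o(t_n)$. Taking $t_n=n$ shows that $\beta_n^2$
is asymptotic to $\bar c^2L(n)$ or $\bar c^2\kappa_n/2$, respectively. Parts
(i) and (iii) follow. So does the second bound in (ii), by \eqref{eq:pm} and,
under \textbf{MI}, \eqref{eq:MI}. For the first bound,
$\|x_t\|\le\|\phi^{[n]}\|\sum_i|c_i|\le C\beta_n$.

\textbf{FR1.} Here $x_t$ does not depend on $n$. By (R2),
$a_k=-\sum_{j>k}c_j\sim-2\ell(k)k^{-1/2}$, so $\|x_t^+\|^2\sim4L(t)$. Compare
\[
x_t^-=\sum_{i\ge0}(a_{t+i}-a_i)\xi_{-i}
\qquad\text{with}\qquad y_t:=-\sum_{i=0}^{t-1}a_i\xi_{-i}.
\]
Since $a_{t+i}-a_i=c_{i+1}+\dots+c_{i+t}$, the Cauchy--Schwarz inequality and
(R1)--(R3) give
\[
\|x_t^--y_t\|^2\le\sum_{k=t}^{2t-1}a_k^2+t^2\sum_{j>t}c_j^2
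=O(\ell^2(t))=o(L(t)).
\]
As $\|y_t\|=\|x_t^+\|$, we conclude that $\beta_t^2=\|x_t\|^2\sim8L(t)$. The
function $L$ is increasing and slowly varying, so (i), (ii) and the first
limit in (iii) follow. The second limit follows from
$\|y_n-y_{t_n}\|^2=\|x_n^+\|^2-\|x_{t_n}^+\|^2=o(L(n))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dens}]
There is a $\gamma>0$ with $|\psi(v)|\le e^{-\gamma\min(v^2,1)}$ for all $v$.
Indeed, $\log|\psi(v)|\sim-v^2/2$ at zero, and absolute continuity makes
$\sup_{|v|\ge\epsilon}|\psi(v)|<1$ for each $\epsilon>0$. Discard any zero
weights. The arithmetic--geometric mean inequality, with weights $\nu_k^2$,
gives
\[
\prod_k|\psi(\nu_ku)|\le\sum_k\nu_k^2\,|\psi(\nu_ku)|^{1/\nu_k^2}
\le e^{-\gamma u^2}
+\sum_k\nu_k^2\,e^{-\gamma(\nu_k^{-2}-\theta)}|\psi(\nu_ku)|^\theta ,
\]
where the second step separates the cases $|\nu_ku|\le1$ and $|\nu_ku|>1$. The
integral over $u$ of the last sum is at most
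$C\sum_k|\nu_k|e^{-\gamma/\nu_k^2}\le C\sum_k|\nu_k|^3\le C\nu_*$. Both bounds
now follow by Fourier inversion, using
$|e^{-\ii uy}-e^{-\ii uz}|\le\min(|u||y-z|,2)$ for the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:initial}]
Fix $\epsilon>0$. The set $H_n:=\{y:|f_n(y/\beta_n)|>\epsilon n\}$ has
Lebesgue measure at most $\beta_n\|f_n\|_1/(\epsilon n)$, which tends to zero
by Lemma~\ref{lem:var}(i). Now $x_t$ is the sum of $\phi_0c_q\xi_{t-q}$ and an
independent variable, and the law of the former is absolutely continuous and
does not depend on $n$. Hence
\[
\mathbf P\{x_t\in H_n\}\le\sup_y\mathbf P\{\phi_0c_q\xi_1+y\in H_n\}\to0.
\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Abadir, K.~M., Distaso, W., Giraitis, L. and Koul, H.~L. (2014).
Asymptotic normality for weighted sums of linear processes.
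\emph{Econometric Theory} \textbf{30}, 252--284.
\item Ball, K. (1986). Cube slicing in $\R^n$.
\emph{Proc.\ Amer.\ Math.\ Soc.} \textbf{97}, 465--473.
\item Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987).
\emph{Regular Variation}. Cambridge University Press.
\item Bobkov, S.~G. and Chistyakov, G.~P. (2014). Bounds on the maximum of the
density for sums of independent random variables.
\emph{J.\ Math.\ Sci.} \textbf{199}, 100--106.
\item Borodin, A.~N. and Ibragimov, I.~A. (1995). Limit theorems for
functionals of random walks. \emph{Proc.\ Steklov Inst.\ Math.} \textbf{195}.
\item Duffy, J.~A. (2020). Asymptotic theory for kernel estimators under
moderate deviations from a unit root, with an application to the asymptotic
size of nonparametric tests. \emph{Econometric Theory} \textbf{36}, 559--582.
arXiv:1509.05017.
\item Duffy, J.~A. and Kasparis, I. (2021). Estimation and inference in the
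presence of fractional $d=1/2$ and weakly nonstationary processes.
\emph{Ann.\ Statist.} \textbf{49}, 1195--1217. arXiv:1812.07944.
\item Giraitis, L. and Phillips, P.~C.~B. (2006). Uniform limit theory for
stationary autoregression. \emph{J.\ Time Series Anal.} \textbf{27}, 51--60.
\item Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to
local times of fractional stable motions.
\emph{Ann.\ Probab.} \textbf{32}, 1771--1795.
\item Kasparis, I. (2026). Conventional inference under nonstationary heavy
tailed fractional processes \& arrays. arXiv:2610.25237.
\item Park, J.~Y. and Phillips, P.~C.~B. (1999). Asymptotics for nonlinear
transformations of integrated time series.
\emph{Econometric Theory} \textbf{15}, 269--298.
\item Phillips, P.~C.~B. and Magdalinos, T. (2007). Limit theory for moderate
deviations from a unit root. \emph{J.\ Econometrics} \textbf{136}, 115--130.
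\item Phillips, P.~C.~B. and Solo, V. (1992). Asymptotics for linear
processes. \emph{Ann.\ Statist.} \textbf{20}, 971--1001.
\item P\"otscher, B.~M. (2004). Nonlinear functions and convergence to
Brownian motion: beyond the continuous mapping theorem.
\emph{Econometric Theory} \textbf{20}, 1--22.
\item Wang, Q. and Phillips, P.~C.~B. (2009). Asymptotic theory for local time
density estimation and nonparametric cointegrating regression.
\emph{Econometric Theory} \textbf{25}, 710--738.
\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms
in independent variables. \emph{Theory Probab.\ Appl.} \textbf{5}, 302--305.
\item Wu, W.~B. and Mielniczuk, J. (2002). Kernel density estimation for
linear processes. \emph{Ann.\ Statist.} \textbf{30}, 1441--1459.
\end{list}
\endgroup

\end{document}
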